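# A Contraction Method for Asymmetric Economic Equilibrium Problems with Substitution Elasticities Between 1 and σ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Income effects make the variational inequality of general economic equilibrium asymmetric, often too asymmetric for the classical methods that solve a sequence of symmetric problems. We consider an algorithm that keeps the income effects exactly, in a linear system, and approximates the substitution effects instead. It applies to economies with constant returns, one supplier for each good, arbitrary compact convex output sets, and elasticities of substitution between 1 and $\sigma$. Gross substitutability and homothetic preferences are not required.

If the economy is irreducible and has a positive equilibrium, then from every positive starting point each iteration multiplies a relative entropy distance to the equilibrium by at most $1-1/\sigma$. This factor is sharp for the algorithm and does not depend on the size, conditioning or asymmetry of the problem. If production is acyclic and each agent's own computations take linear time, a randomized implementation finds an $\varepsilon$-equilibrium of an economy of size $m$ in $\sigma m$ times polylogarithmically many arithmetic operations. For cyclic production, the bound is multiplied by an assumed bound on the mean length of supply chains.

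**Keywords:** variational inequalities, asymmetric maps, economic equilibrium, nearly linear time

## 1. Introduction

Given a set $C\subseteq R^n$ and a map $f$, the problem VI$(f,C)$ asks for a point $p^*\in C$ with

$$(p-p^*)^Tf(p^*)\ge 0\quad\text{for every }p\in C. \tag{1}$$

When $C$ is the price simplex and $f$ is excess supply, (1) describes a competitive equilibrium. The Jacobian of $f$ then has two parts. Substitution between goods contributes a symmetric matrix. The effect of prices on incomes contributes an asymmetric one, which keeps (1) from being the optimality condition of a minimization problem.

A classical response is to solve a sequence of symmetric problems. Examples are the PIES algorithm (Ahn and Hogan [1982]), the scheme of Dafermos [1983], and the contracting ellipsoid method of Hammond and Magnanti [1987]. Hammond and Magnanti interpret their convergence conditions as limits on the asymmetry of $f$. Very simple economies exceed these limits by an arbitrary amount (Example 1). We ask whether some other sequence of easy subproblems contracts globally, at a rate that ignores asymmetry.

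Polynomial algorithms are known for several classes of economies. Ellipsoid and convex programming methods handle:

- exchange with gross substitutes (Codenotti, Pemmaraju and Varadarajan [2005]);
- exchange with constant elasticity of substitution (CES) at least $1/2$ (Codenotti, McCune, Penumatcha and Varadarajan [2005]);
- classes of nested CES economies with production (Jain and Varadarajan [2006]).

Bei, Garg and Hoefer [2019] give an ascending price algorithm for gross substitutes. The bounds for all of these methods are superlinear in the size of the economy. Auction and extragradient methods (Garg, Husić and Végh [2019], Goktas et al. [2025]) take simpler steps, but their bounds are polynomial in $1/\varepsilon$. We know of no published algorithm whose running time is nearly linear in the size and polylogarithmic in the accuracy and the data, even for CES exchange economies with a fixed elasticity above 1.

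In this paper we give such an algorithm, for elasticities in $[1,\sigma]$ and with production allowed. Theorem 1 establishes the global contraction factor $1-1/\sigma$ for irreducible economies that have a positive equilibrium. Theorem 2 drops these two hypotheses, assumes instead that supply chains have bounded mean length, and bounds the number of arithmetic operations. The class includes nested CES economies that violate gross substitutability, and multi-sector trade models with input-output linkages (without tariffs or deficits).

The algorithm combines two known ideas. The first is that a Cobb–Douglas economy reduces to a linear system (Eaves [1985]). The second is proportional response (Wu and Zhang [2007]), for which Zhang [2011] proved a relative entropy contraction in CES markets with *fixed* budgets. We show that this contraction survives endogenous incomes and production, provided that all payments are settled exactly between updates. The lower bound on elasticities that we use is of the "super Cobb–Douglas" type under which Mas-Colell [1991] studied uniqueness.

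Section 2 describes the model. Section 3 states, analyzes and interprets the algorithm. Section 4 treats its running time.

## 2. Equilibrium Problems with Income Effects

### 2.1 The Economy

An economy has finite nonempty sets of goods, consumers and suppliers. A supplier is either a *firm* or a *resource*.

Each good $j$ has exactly one supplier $k(j)$. Supplier $k$ has a nonempty set $O(k)$ of goods and a compact convex set $T_k\subset R_+^{O(k)}$ that contains a positive vector. At activity level $y_k$ it can deliver $y_kz$ for any $z\in T_k$.

A resource $g$ has $y_g=1$. Consumer $i$ owns the fraction $w_{ig}\ge0$ of it, with $\sum_iw_{ig}=1$. Every consumer owns part of some resource.

Consumers and firms are *buyers*. Buyer $v$ purchases a positive bundle $x_v$ indexed by a nonempty set $N(v)$ of goods. Consumer $i$ has utility $U_i(x_i)$. Firm $k$ has activity level $F_k(x_k)$, where $F_k$ is homogeneous of degree one. These functions are continuously differentiable on the positive orthant and have positive partial derivatives. Pure exchange is the case with no firms and $T_g=\{1\}$.

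For prices $p$, define unit revenues and incomes by

$$r_k(p)=\max\{p\cdot z: z\in T_k\},\qquad W_i(p)=\sum_gw_{ig}r_g(p).$$

Inner products run over the relevant goods. We write $z_k=(z_j)_{j\in O(k)}$. An *equilibrium* is a positive vector $(p,x,y,z)$ such that:

- (E1) $\sum_vx_{vj}=y_{k(j)}z_j$ for every good;
- (E2) $z_k\in T_k$ and $p\cdot z_k=r_k(p)$ for every supplier;
- (E3) for every firm, $y_k=F_k(x_k)$, and $r_k(p)F_k(x')\le p\cdot x'$ for all $x'>0$, with equality at $x_k$;
- (E4) for every consumer, $x_i$ maximizes $U_i$ subject to $p\cdot x_i\le W_i(p)$.

The *payment graph* has a node for every good, consumer and supplier. Its arcs are $v\to j$ for $j\in N(v)$, $j\to k(j)$, and $g\to i$ for $w_{ig}>0$. Let $n$ and $m$ be its numbers of nodes and arcs. The economy is *irreducible* if this graph is strongly connected.

### 2.2 The Elasticity Condition

Fix $\sigma>1$ and let $\rho=1-1/\sigma$. For a firm, put $U_k=F_k^\rho$. We assume throughout:

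> **(S)** For every buyer $v$, $U_v$ is a convex function of the variables $\log x_j$ and a concave function of the variables $x_j^\rho$.

This is what we mean by elasticities between 1 and $\sigma$. Since $U_v$ is increasing, (S) implies that it is concave in $x$. Each $F_k$ is then positive, quasiconcave and homogeneous of degree one, and hence concave.

If $F$ is Cobb–Douglas, or CES with elasticity in $(1,\sigma]$, then $\log F$ is convex in $\log x$ and $F^\rho$ is concave in $x^\rho$. Nesting preserves both properties. Thus $F^\rho$ satisfies (S) for every nested CES function $F$ with elasticities in $[1,\sigma]$. So does every utility $\sum_ju_j(x_j)$ with $-xu_j''/u_j'\in[1/\sigma,1]$, which need not be homothetic.

Condition (S) does not imply gross substitutability. For $U=(x_1x_2)^{\rho/2}+x_3^\rho$, raising $p_2$ at fixed income lowers the demand for good 1. Nor does (S) limit asymmetry.

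**Example 1**

Consider an exchange economy with $N$ goods, indexed modulo $N$. Consumer $i$ owns good $i$ and has utility $x_{i+1}^\rho+x_{i+2}^\rho$. The vector of ones is an equilibrium price vector. Let $A$ be the matrix of spending shares, so that $A_{i,i+1}=A_{i,i+2}=1/2$. The Jacobian of excess supply at equilibrium is

$$M=(I-A^T)+(\sigma-1)(I-A^TA). \tag{2}$$

This circulant matrix is positive definite on the subspace orthogonal to the constants. Its eigenvalue $\lambda$ at frequency $2\pi/N$ has imaginary part of order $1/N$ and real part $O(\sigma/N^2)$.

Hammond and Magnanti's iteration matrix $(M+M^T)^{-1}M^T$ on that subspace has an eigenvalue of modulus $|\lambda|/(2\,\mathrm{Re}\,\lambda)$. For fixed $\sigma$ this tends to infinity with $N$, so their method diverges on the linearized problem.

## 3. A Settlement Algorithm and Its Interpretation

The algorithm works with spending shares instead of prices. A *share vector* $a$ assigns each buyer $v$ a positive probability vector $a_v$ on $N(v)$. It defines a Markov chain $P(a)$ on the payment graph, with probabilities $a_{vj}$, $1$ and $w_{ig}$ on the three kinds of arcs. Define the *marginal shares* of a bundle by

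$$s_{vj}(x_v)=\frac{x_{vj}\,\partial_jU_v(x_v)}{x_v\cdot\nabla U_v(x_v)}.$$

In this section the economy is irreducible.

**Settlement Algorithm**

Step 0: Choose a share vector $a^0$ and set $\ell=0$.

Step 1: *Payments.* Compute the stationary distribution $\pi$ of $P(a^\ell)$. Set
$$\beta_{vj}=\pi_va^\ell_{vj}/\pi_j,\qquad b_j=\pi_j/\pi_{k(j)}.$$

Step 2: *Supply.* For every supplier, let $z_k$ maximize $\sum_{j\in O(k)}b_j\log z_j$ over $T_k$. Set $\theta_{vj}=\beta_{vj}z_j$.

Step 3: *Production.* Find positive activity levels satisfying
$$y_k=F_k\big((\theta_{kj}\,y_{k(j)})_{j\in N(k)}\big)\quad\text{for every firm }k. \tag{3}$$
Set $x_{vj}=\theta_{vj}y_{k(j)}$ and $p_j=\pi_j/(y_{k(j)}z_j)$.

Step 4: *Substitution.* Set $a^{\ell+1}_v=s_v(x_v)$ for every buyer. Increase $\ell$ by one and go to Step 1.

The vector $\beta_j=(\beta_{vj})_v$ is a probability vector that divides good $j$ among its buyers. The vector $b_k=(b_j)_{j\in O(k)}$ is a probability vector that lists the sources of supplier $k$'s revenue. The maximizer in Step 2 is unique and positive, and is characterized by

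$$\sum_{j\in O(k)}b_jz_j'/z_j\le1\quad\text{for every }z'\in T_k. \tag{4}$$

For pure exchange, an iteration consists of one linear system and one gradient evaluation per consumer.

**Lemma 1**

(a) If $a^{\ell+1}=a^\ell$, then $(p,x,y,z)$ is an equilibrium.

(b) Let $(p^*,x^*,y^*,z^*)$ be an equilibrium and let $a^*=s(x^*)$. Then Steps 1 and 2, started at $a^*$, return $z^*$, and $y^*$ solves (3). With this solution, Step 3 returns $x^*$ and a multiple of $p^*$.

**Proof**

(a) Condition (E1) holds by construction. Inequality (4) gives (E2), with $r_k=\pi_k/y_k$. Moreover $p_jx_{vj}=\pi_va^\ell_{vj}=\pi_vs_{vj}(x_v)$.

For a firm, this says that $p_j=r_k\partial_jF_k(x_k)$, and (E3) follows from concavity and homogeneity. For a consumer, it says that $\nabla U_i(x_i)$ is proportional to prices and that $p\cdot x_i=\pi_i=\sum_gw_{ig}\pi_g=W_i(p)$. This gives (E4).

(b) Place the payments $p_j^*x_{vj}^*$, $p_j^*y^*_{k(j)}z_j^*$ and $w_{ig}r_g(p^*)$ on the three kinds of arcs. By (E1)–(E4) they form a circulation. The buyers' first-order conditions show that its transition probabilities are $P(a^*)$. Its node throughputs are therefore proportional to the stationary distribution. Condition (E2) now becomes (4), and $\beta_{vj}=x^*_{vj}/(y^*_{k(j)}z^*_j)$. The remaining assertions follow. ∎

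Suppose that an equilibrium exists. Let $\pi^*,\beta^*,b^*,\theta^*$ be the quantities generated from $a^*$, and scale $p^*$ as in Step 3. Write $\varphi^*_{vj}=\pi_v^*a^*_{vj}=p_j^*x^*_{vj}$. With $KL(c\|d)=\sum_jc_j\log(c_j/d_j)$, we measure distance to the equilibrium by

$$D(a)=\sum_{\text{buyers }v}\pi_v^*\,KL(a_v^*\|a_v).$$

**Theorem 1**

Suppose that the economy satisfies (S), is irreducible, and has an equilibrium. Then the algorithm is well defined from every share vector $a^0$, and

$$D(a^{\ell+1})\le(1-1/\sigma)\,D(a^\ell)\quad\text{for every }\ell. \tag{5}$$

The equilibrium is unique up to the scale of prices, and the prices and quantities generated by the algorithm converge to it with error $O(\rho^{\ell/2})$. If $a^0$ is uniform, then $D(a^\ell)\le e^{-\ell/\sigma}\log n$.

The proof follows an error around one iteration. Settlement converts errors in where money goes into errors in where it comes from, without increasing them. Supply and production convert these into errors in bundles. Substitution then converts them back into errors in shares and gains the factor $\rho$.

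### 3.1 Payments

For any positive probability vectors $\beta_j$ and $b_k$, define

$$B(\beta,b)=\sum_{\text{goods }j}\pi_j^*KL(\beta_j^*\|\beta_j)+\sum_{\text{suppliers }k}\pi_k^*KL(b_k^*\|b_k).$$

The next lemma is an instance of the classical fact that time reversal preserves the relative entropy rate of two stationary Markov chains.

**Lemma 2**

If Step 1 produces $\beta$ and $b$ from $a$, then $B(\beta,b)\le D(a)$.

**Proof**

On every arc $(u,u')$, let $\varphi_{uu'}=\pi_uP(a)_{uu'}$, and define $\varphi^*$ in the same way. Both are circulations. Consider

$$\sum_{\text{arcs}}\varphi^*\log(\varphi^*/\varphi)-\sum_{\text{nodes}}\pi^*\log(\pi^*/\pi).$$

Grouping the arcs by their tails gives $\sum_u\pi_u^*KL(P(a^*)_u\|P(a)_u)$. This equals $D(a)$, because the rows of goods and resources do not depend on $a$.

Grouping the arcs by their heads gives

$$\sum_u\pi_u^*\,KL\big(\varphi^*_{\cdot u}/\pi_u^*\,\big\|\,\varphi_{\cdot u}/\pi_u\big).$$

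The terms for goods and suppliers add up to $B(\beta,b)$, and the terms for consumers are nonnegative. ∎

### 3.2 Suppliers and Buyers

In Lemmas 3–6 and Proposition 1, $\beta$ and $b$ are arbitrary positive probability vectors, and $z$ and $\theta$ are obtained from them by Step 2. This freedom will allow inexact settlement in Section 4. Put

$$\psi(t)=e^t-1-t\ge0,\qquad \zeta_j=\log(z_j/z_j^*),\qquad \tau_{vj}=\log(\theta_{vj}/\theta^*_{vj}).$$

Applying (4) once at $z$ and once at $z^*$ gives

$$\sum_{j\in O(k)}b_je^{-\zeta_j}\le1,\qquad\sum_{j\in O(k)}b_j^*e^{\zeta_j}\le1. \tag{6}$$

**Lemma 3**

For any real numbers $\eta_k$, one for each supplier,

$$\sum_{v,j}\varphi_{vj}^*\,\psi(\tau_{vj}+\eta_{k(j)})\le B(\beta,b)+\sum_k\pi_k^*\psi(\eta_k). \tag{7}$$

In addition, $\sum_j\pi_j^*\psi(\zeta_j)\le B(\beta,b)$.

**Proof**

We have $\tau_{vj}=\log(\beta_{vj}/\beta_{vj}^*)+\zeta_j$ and $\sum_v\beta_{vj}=1$. Hence, for $j\in O(k)$,

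$$\sum_v\beta_{vj}^*\psi(\tau_{vj}+\eta_k)=\psi(\zeta_j+\eta_k)+KL(\beta_j^*\|\beta_j). \tag{8}$$

By Jensen's inequality and the first part of (6),

$$-\sum_jb_j^*\zeta_j-KL(b_k^*\|b_k)=\sum_jb_j^*\log\frac{b_je^{-\zeta_j}}{b_j^*}\le0,$$

where the sums run over $O(k)$. Together with the second part of (6), this gives

$$\sum_{j\in O(k)}b_j^*\psi(\zeta_j+\eta_k)\le\psi(\eta_k)+KL(b_k^*\|b_k). \tag{9}$$

Since $\varphi^*_{vj}=\pi_j^*\beta^*_{vj}$ and $\pi_j^*=\pi^*_{k(j)}b_j^*$, summing (8) and (9) with these weights proves (7). The last assertion follows from (9) with $\eta=0$. ∎

**Lemma 4**

Let $x_v$ be any positive bundle and let $t_j=\log(x_{vj}/x^*_{vj})$.

(a) If $v$ is a consumer, then $KL(a_v^*\|s_v(x_v))\le\rho\sum_ja^*_{vj}\psi(t_j)$.

(b) If $v$ is a firm and $\eta=\log(F_v(x_v)/F_v(x_v^*))$, then

$$KL(a_v^*\|s_v(x_v))\le\rho\,(\eta-a_v^*\cdot t)$$

and

$$a_v^*\cdot t\le\eta\le\log\sum_ja^*_{vj}e^{t_j}. \tag{10}$$

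**Proof**

Drop the index $v$. Let $G(t)=U(x^*e^t)/(x^*\cdot\nabla U(x^*))$, where $x^*e^t$ is formed coordinatewise. Then $\nabla G(0)=a^*$, and $\mu:=\nabla G(t)=e^\kappa s(x)$ for some real $\kappa$. The two parts of (S) give, for every vector $d$,

$$G(0)+a^*\cdot(t+d)\le G(t+d)\le G(t)+\frac1\rho\sum_j\mu_j(e^{\rho d_j}-1).$$

Choose $d_j=\rho^{-1}\log(a_j^*/\mu_j)$. Then $\rho\,a^*\cdot d=KL(a^*\|s(x))-\kappa$, and the last sum equals $1-e^\kappa$. Therefore

$$KL(a^*\|s(x))+\psi(\kappa)\le\rho\,[G(t)-G(0)-a^*\cdot t]. \tag{11}$$

Concavity of $U$ in $x$ gives $G(t)-G(0)\le\sum_ja_j^*(e^{t_j}-1)$. This proves (a).

For a firm, $U$ is homogeneous of degree $\rho$, so $G(t)=e^{\rho\eta}/\rho$ and $\kappa=\rho\eta$. Substituting into (11) proves the first inequality of (b), and with it the lower bound in (10). The upper bound is $F(x)\le\nabla F(x^*)\cdot x$. ∎

**Lemma 5**

System (3) has exactly one positive solution.

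**Proof**

Write (3) as $Y=\Psi(Y)$ in the variables $Y_k=y_k/y_k^*$ of the firms, with $Y_g=1$ for resources. The map $\Psi$ is continuous and order preserving. By (10),

$$\exp\sum_ja^*_{kj}\big(\tau_{kj}+\log Y_{k(j)}\big)\le\Psi_k(Y)\le\sum_ja^*_{kj}e^{\tau_{kj}}Y_{k(j)}. \tag{12}$$

By irreducibility, every firm buys directly or indirectly from a resource, and sells directly or indirectly to a consumer.

Write the right side of (12) as $(AY+c)_k$, where $c\ge0$ collects the terms from resources. For a firm $l$, (6) gives

$$\sum_{\text{firms }k}\pi_k^*A_{kl}=\sum_{j\in O(l)}\pi_j^*e^{\zeta_j}\sum_{\text{firms }k}\beta_{kj}\le\pi_l^*.$$

The inequality is strict if $l$ sells to a consumer. Thus the matrix with $(l,k)$ entry $\pi_k^*A_{kl}/\pi_l^*$ is substochastic, and a row with sum less than one is reachable from every row. Hence $A$ has spectral radius less than one. The vector $\overline Y=\sum_{q\ge0}A^qc$ is positive and satisfies $\Psi(\overline Y)\le\overline Y$.

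Equating the left side of (12) to $Y_k$ gives a linear system in $\log Y$. It is nonsingular because every firm reaches a resource. Its solution satisfies $\Psi(\underline Y)\ge\underline Y$. By homogeneity and monotonicity this remains true when $\underline Y$ is scaled down, so we may assume that $\underline Y\le\overline Y$. The iterates of $\Psi$ from $\underline Y$ then increase to a positive fixed point.

Finally, suppose that two solutions have $\max_kY_k/Y_k'>1$. Each $F_k$ is homogeneous and strictly increasing, so a firm attains this maximum only if all of its suppliers do. Following suppliers back to a resource gives a contradiction. ∎

### 3.3 Convergence

Let $y$ and $x$ be obtained by Step 3. Put

$$\eta_k=\log(y_k/y_k^*),\qquad t_{vj}=\log(x_{vj}/x_{vj}^*)=\tau_{vj}+\eta_{k(j)}.$$

Note that $\eta_g=0$ for every resource.

**Proposition 1**

If $|\log(\tilde x_{vj}/x_{vj})|\le\delta$ for all $v$ and $j$, then

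$$D(s(\tilde x))\le\rho B(\beta,b)+3(e^\delta-1).$$

**Proof**

For a firm, the upper bound in (10) is equivalent to

$$\eta_k-a_k^*\cdot t_k\le\sum_ja_{kj}^*\psi(t_{kj})-\psi(\eta_k).$$

Multiply by $\pi_k^*$, sum over firms, and use (7). The terms $\pi_k^*\psi(\eta_k)$ cancel, leaving

$$\sum_{\text{firms }k}\pi_k^*(\eta_k-a_k^*\cdot t_k)+\sum_{\text{consumers }i}\sum_j\varphi_{ij}^*\psi(t_{ij})\le B(\beta,b). \tag{13}$$

By Lemma 4, $D(s(x))$ is at most $\rho$ times the left side. This proves the case $\delta=0$.

For general $\delta$, apply Lemma 4 to $\tilde x$. The term of firm $k$ in (13) grows by at most $2\delta\pi_k^*$. The term of consumer $i$ grows by at most $\delta\pi_i^*+(e^\delta-1)\,p^*\cdot x_i$.

Now $\sum_vp^*\cdot x_v\le\sum_ky_kr_k(p^*)$, and (E3) gives $y_kr_k(p^*)\le p^*\cdot x_k$ for every firm. Hence $\sum_ip^*\cdot x_i\le\sum_g\pi_g^*\le1$. The total growth is at most $2\delta+e^\delta-1\le3(e^\delta-1)$. ∎

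The next lemma converts small entropy into small errors in quantities.

**Lemma 6**

Suppose that $\pi^*_u\ge\gamma>0$ at every node. Suppose also that there are numbers $h_k\in[1,H]$ for the firms, and $h_g=0$ for the resources, such that $h_k\ge1+\sum_ja_{kj}^*h_{k(j)}$ for every firm. If $B(\beta,b)\le\gamma\xi^2$ with $0\le\xi\le1/(4H)$, then for all $j$, $k$ and $v$,

$$|\zeta_j|\le2\xi,\qquad|\eta_k|\le4H\xi,\qquad a_v^*\cdot t_v\ge-4H\xi.$$

**Proof**

We have $\psi(t)\ge t^2/2$ for $t\ge0$ and $\psi(t)\ge(1-e^t)^2/2$ for $t\le0$. Consequently both $|t|$ and $|e^t-1|$ are at most $\psi(t)+\sqrt{2\psi(t)}$.

Lemma 3, with its numbers $\eta_k$ set to zero, gives $\psi(\zeta_j)\le\xi^2$ and $\sum_ja_{vj}^*\psi(\tau_{vj})\le\xi^2$. Using Jensen's inequality, we obtain

$$|\zeta_j|\le2\xi,\qquad\sum_ja_{vj}^*|\tau_{vj}|\le2\xi,\qquad\sum_ja_{vj}^*|e^{\tau_{vj}}-1|\le2\xi.$$

We use the following comparison. Suppose that $u$ vanishes on resources and that $u_k\le c+\sum_ja^*_{kj}u_{k(j)}$ for every firm, where $c\ge0$. Then $u_k\le ch_k$, as one sees by considering a firm that maximizes $u_k/h_k$.

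By the lower bound in (10), the comparison applies to $u=-\eta$ with $c=2\xi$. Thus $\eta_k\ge-2H\xi$, and so $a_v^*\cdot t_v\ge-2\xi-2H\xi\ge-4H\xi$.

Let $Y_{\max}\ge1$ be the largest value of $e^{\eta_k}$ over all suppliers. By the upper bound in (10), the comparison applies to $u=e^\eta-1$ with $c=2\xi Y_{\max}$. Thus $Y_{\max}-1\le2H\xi Y_{\max}$. It follows that $Y_{\max}\le2$ and $\eta_k\le4H\xi$. ∎

**Proof of Theorem 1**

Lemma 5 shows that the algorithm is well defined. Lemma 2 and Proposition 1 with $\delta=0$ give (5). For uniform shares, $D(a^0)\le\log n$.

By Lemmas 1 and 5, the shares $\hat a$ of any equilibrium form a fixed point of the algorithm, and they determine that equilibrium up to the scale of prices. By (5), $D(\hat a)\le\rho D(\hat a)$, so $\hat a=a^*$.

Pinsker's inequality gives $a^\ell-a^*=O(\rho^{\ell/2})$. The same estimate holds for $\pi$ and $\beta$, which are smooth functions of $a$. It holds for $z$ and $y$ by Lemma 6, where we take $h_k$ to be the expected number of visits to firms made by $P(a^*)$, started at $k$, before it reaches a resource. It therefore holds for $x$ and $p$. ∎

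### 3.4 Further Geometrical Considerations

The level sets of $D$ are convex, and near $a^*$ they approach the ellipsoids

$$\sum_{v,j}\pi_v^*(a_{vj}-a_{vj}^*)^2/a_{vj}^*\le\text{constant}.$$

Each iteration maps a level set into a smaller one. The algorithm never needs to know these sets. The asymmetry of the problem enters through the passage from outgoing to incoming shares, and the proof of Lemma 2 shows that this passage preserves total relative entropy exactly. This is why no near-symmetry condition appears.

The following example shows that the factor in (5) is sharp and that (5) needs the lower bound on elasticities.

**Example 2**

Two consumers each own one unit of a different good. Each has the CES utility

$$\big((1-c)^{1-r}x_{\rm own}^r+c^{1-r}x_{\rm other}^r\big)^{1/r},\qquad0<c<1,$$

with elasticity $1/(1-r)$. Suppose that each spends the fraction $u$ on the other's good, and put $\lambda=\log\frac{u}{1-u}-\log\frac{c}{1-c}$. An iteration replaces $\lambda$ by $r\lambda$, and

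$$3D=\log(1-c+ce^\lambda)-c\lambda.$$

If $r=\rho$, the ratio of successive values of $D$ tends to $\rho$ as $\lambda\to\infty$.

If $r<0$, the ratio tends to $\psi(r\lambda)/\psi(\lambda)$ as $c\to0$. This limit is unbounded as $\lambda\to-\infty$, so $D$ can increase for every elasticity below 1. If $r\le-1$, the iterates do not converge unless $\lambda=0$.

### 3.5 The Relationship Between the Settlement Algorithm and Other Algorithms

#### 3.5.1 Matrix Splitting

The contracting ellipsoid method inverts the symmetric matrix $M+M^T$ and lags the rest of the Jacobian. In Example 1, the settlement algorithm solves a system with the asymmetric term $I-A^T$ of (2), and accounts for the symmetric term by updating shares. This choice is efficient because the asymmetric term is a directed graph Laplacian, and such systems can now be solved in nearly linear time.

#### 3.5.2 Proportional Response

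Step 4 is the proportional response update, in the form that Cheung, Cole and Tao [2025] use for general utilities. With fixed budgets, CES utilities and no firms, the algorithm reduces to the one analyzed by Zhang [2011].

For exchange economies, Brânzei, Devanur and Rabani [2021] and Cheung, Cole and Tao [2025] prove convergence results for dynamics in which money changes hands once per round. In Example 1, such dynamics need order $N$ rounds merely to carry a disturbance around the cycle. Step 1 removes this delay, and it is what makes Lemma 2 available.

## 4. Approximate Equilibria in Nearly Linear Time

In this section we assume neither irreducibility nor the existence of an equilibrium. We assume instead that supply chains have bounded mean length:

> **(D)** We are given numbers $h_k\in[1,H]$ for the firms, with $H\ge1$ and $h_g=0$ for the resources, such that $h_k\ge1+\sum_js_{kj}(x_k)h_{k(j)}$ for every firm $k$ and every $x_k>0$.

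Production is *acyclic* if no firm buys from itself, directly or through other firms. In that case (D) holds with $H\le n$: let $h_k$ be the number of firms on a longest supply chain starting at $k$. Pure exchange is acyclic.

For $0<\varepsilon<1$, an *$\varepsilon$-equilibrium* is a positive vector $(p,x,y,z)$ that satisfies (E2) and the following conditions:

- (A1) $\sum_vx_{vj}\le y_{k(j)}z_j$ for every good, and the unsold goods have total value at most $\varepsilon\sum_iW_i(p)$.
- (A2) For every firm, $y_k\le F_k(x_k)$ and $p\cdot x_k\le(1+\varepsilon)r_k(p)y_k$. Moreover, $r_k(p)F_k(x')\le(1+\varepsilon)p\cdot x'$ for all $x'>0$.
- (A3) For every consumer, $p\cdot x_i\le W_i(p)$, and $U_i(x_i)\ge U_i(x')$ whenever $p\cdot x'\le(1-\varepsilon)W_i(p)$.

Thus the allocation is exactly feasible, and every agent, however small, is nearly optimal.

Let $V\ge1$ be such that the positive $w_{ig}$, the values $F_k(\mathbf 1)$, and the numbers $\max\{z_j:z\in T_{k(j)}\}$ all lie in $[1/V,V]$. Put $L=n\sigma HV/\varepsilon$.

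We count arithmetic operations, exponentials and logarithms at unit cost. We say that the agents are *explicit* if $F_k$, $s_v$ and the maximizers in Step 2 can be evaluated in time linear in their numbers of variables. This holds for CES buyers. It also holds for the output sets $\{z\ge0:\sum_j(z_j/c_j)^q\le1\}$ with $q\ge1$, for which $z_j=c_jb_j^{1/q}$.

**Theorem 2**

Suppose that the economy satisfies (S) and (D) and that its agents are explicit. Then a randomized algorithm computes an $\varepsilon$-equilibrium in $O(\sigma\log L)$ iterations. Its expected total number of operations is

$$\sigma m\log^{O(1)}L\ \text{ if production is acyclic,}\qquad\sigma Hm\log^{O(1)}L\ \text{ in general.}$$

Before proving the theorem, we record two consequences of (D).

**Lemma 7**

Assume (S) and (D).

(a) For positive $\theta$, define $\Phi_k(u)=\log F_k((\theta_{kj}e^{u_{k(j)}})_j)$, with $u_g=0$. Then $\Phi$ is order preserving and is a contraction of modulus $1-1/H$ in the norm $\|u\|_h=\max_k|u_k|/h_k$. If two such maps differ by at most $c$ in every coordinate, their fixed points differ by at most $cH$ in every coordinate.

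(b) If the economy is irreducible, it has an equilibrium.

**Proof**

(a) The derivative of $\log F_k$ with respect to $\log x_j$ is $s_{kj}>0$. By (D) and the mean value theorem,

$$|\Phi_k(u)-\Phi_k(u')|\le(h_k-1)\|u-u'\|_h. \tag{14}$$

This proves the contraction. The difference $d$ of the two fixed points satisfies $|d_k|\le c+(h_k-1)\|d\|_h$. Taking $k$ to attain the norm gives $\|d\|_h\le c$.

(b) We compare the economy with a rescaled one whose equilibrium is known. Run Steps 1 and 2 from $a^\circ=s(\mathbf 1)$ to obtain $\theta^\circ$. Define a reference economy by

$$U_i^\circ(x)=U_i(x/\theta_i^\circ),\qquad F_k^\circ(x)=F_k(x/\theta_k^\circ)/F_k(\mathbf 1),$$

with coordinatewise division. It satisfies (S) and (D). In it, the shares $a^\circ$ lead to $y=\mathbf 1$ and $x=\theta^\circ$, and hence back to $a^\circ$. By Lemma 1(a) they define an equilibrium. Let $D^\circ$ be the corresponding distance.

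Now take any share vector $a$. Steps 1 and 2 give the same $\theta$ in both economies. The difference $\log F_k-\log F_k^\circ$ is bounded, so by (a) the activity levels in the two economies agree up to a factor independent of $a$.

The new shares $a'$ of the original economy are the marginal shares of the reference economy at the bundles $(\theta^\circ_{vj}x_{vj})_j$. These bundles agree with the reference economy's own bundles up to a factor independent of $a$. Lemma 2 and Proposition 1, applied to the reference economy, therefore give

$$D^\circ(a')\le\rho D^\circ(a)+C$$

for some constant $C$.

The set $\{a:D^\circ(a)\le\sigma C\}$ is a nonempty compact convex set of positive share vectors, and an iteration maps it into itself. The iteration is continuous, because Step 2 has a unique maximizer and Step 3 finds the fixed point of a uniform contraction. Brouwer's theorem and Lemma 1(a) complete the proof. ∎

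We also need a linear system solver. The following statement is Theorem 2 of Ahmadinejad, Jambulapati, Saberi and Sidford [2019], implemented with the solver of Cohen et al. [2018]. Their guarantee is probabilistic, and the form below follows by checking the residual and repeating if necessary.

> Let $A\ge0$ be an $n\times n$ matrix with $m$ nonzero entries and spectral radius less than one. Let $K$ bound the $1$-norm and the $\infty$-norm of $(I-A)^{-1}$. For any $c$ and any $\delta'\in(0,1)$, a vector $\nu$ with $\|(I-A)\nu-c\|_2\le\delta'\|c\|_2$ can be found in an expected $(m+n)\log^{O(1)}(nK/\delta')$ operations.

**Proof of Theorem 2**

*An augmented economy.* Add a consumer $0$ whose utility is $\sum_j\log x_j$, summed over all goods. Give this consumer the fraction $\varepsilon/2$ of every resource, and multiply the other holdings by $1-\varepsilon/2$. This adds one node and $O(n)$ arcs, and we let $n$ count the new node.

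By (D), every node reaches a resource, and hence reaches $0$. Also, $0$ reaches every node. Thus the augmented economy is irreducible, and by Lemma 7 it has an equilibrium. Starred quantities and $D$ now refer to that equilibrium.

Let $\delta=L^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. In particular, $\delta\le1/(4H)$. We use only shares of the form

$$a_{vj}=(1-\delta)s_{vj}(\tilde x_v)+\delta/|N(v)|, \tag{15}$$

starting with $\tilde x=\mathbf 1$. Then $D(a^0)\le\log(n/\delta)$.

*Conditioning.* Both $a^*$ and the shares (15) satisfy $\sum_ja_{kj}h_{k(j)}\le h_k-1/2$ for every firm. Hence the chain makes at most $2H$ visits to firms, in expectation, before it reaches a resource. From a resource it moves to $0$ with probability $\varepsilon/2$. The expected time to reach or return to $0$ is therefore at most $2(4H+3)/\varepsilon\le R:=14H/\varepsilon$.

It follows that $\pi_0\ge1/R$. Consumer $0$ always has uniform shares, so every good and every supplier has probability at least $1/(nR)$. Consequently every node has probability at least

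$$\gamma:=1/(2nVR).$$

Let $Q$ be $P(a)$ with row and column $0$ deleted. The row sums of $(I-Q)^{-1}$ are expected hitting times, so they are at most $R$. The column sums are thus at most $nR$. The vector $(\pi_u/\pi_0)_{u\ne0}$ solves a system with matrix $I-Q^T$ whose right side is row $0$ of $P(a)$. The solver therefore yields $\tilde\pi$ with $|\log(\tilde\pi_u/\pi_u)|\le\delta$ for all $u$, in an expected $m\log^{O(1)}L$ operations.

*An inexact iteration.* Define $\beta_j$ by normalizing $(\tilde\pi_va_{vj})_v$, and $b_k$ by normalizing $(\tilde\pi_j)_{j\in O(k)}$. These vectors are within a factor $e^{2\delta}$ of those in Step 1. By Lemma 2,

$$B(\beta,b)\le D(a)+2\delta. \tag{16}$$

Carry out Step 2, and let $y$ be the exact solution of (3). We compute $\tilde y$, with bundles $\tilde x_{vj}=\theta_{vj}\tilde y_{k(j)}$, such that

$$e^{-\delta}y_k\le\tilde y_k\le y_k,\qquad\tilde y_k\le F_k(\tilde x_k)\quad\text{for every firm}. \tag{17}$$

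If production is acyclic, one pass in topological order gives $\tilde y=y$.

Otherwise, let $c=\max_k|\Phi_k(0)|$ and iterate $\Phi$ from $u=-ch$. By (14), $\Phi(-ch)\ge-ch$ and $\Phi(ch)\le ch$. The iterates therefore increase to $\log y$, and $\tilde y=e^u$ satisfies (17) after $O(H\log(2+cH/\delta))$ passes. To bound $c$, note that $\beta_{vj}\ge\gamma\delta/(2n)$, and that (4) gives $\gamma/(2V)\le z_j\le V$. Thus $c=O(\log L)$, and $O(H\log L)$ passes suffice.

Define the next shares $a'$ by (15). Proposition 1 and (16) give

$$D(a')\le\rho(D(a)+2\delta)+3(e^\delta-1)-\log(1-\delta)\le\rho D(a)+7\delta.$$

After $O(\sigma\log L)$ iterations, $D(a)\le8\sigma\delta$. At this $a$, compute $\tilde\pi$, $z$, $\tilde y$ and $\tilde x$ once more. Output $(p,\tilde x,\tilde y,z)$, with $p_j=\tilde\pi_j/(\tilde y_{k(j)}z_j)$ and with the bundle of consumer $0$ left unsold. The operation count is as claimed.

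*Accuracy.* Let $d=\pi^*-(\pi_0^*/\pi_0)\pi$. Then $d_0=0$ and

$$d^T(I-P(a))=\pi^{*T}(P(a^*)-P(a)).$$

By the inequalities of Pinsker and Jensen, the right side has $1$-norm at most $\sqrt{2D(a)}$. Hence $\|d\|_1\le R\sqrt{2D(a)}$. Since the entries of $d$ sum to $1-\pi_0^*/\pi_0$,

$$\|\pi-\pi^*\|_1\le2\|d\|_1\le8R\sqrt{\sigma\delta}.$$

By (16), Lemma 6 applies with $\xi=\sqrt{10\sigma\delta/\gamma}$. Also, $p\cdot\tilde x_v=\sum_j\tilde\pi_j\beta_{vj}$ is within a factor $e^{3\delta}$ of $\pi_v$.

All of these errors, in relative terms, are bounded by a fixed power of $L$ times $\sqrt\delta$. Put $\Delta=\varepsilon/10$. For $C_0$ large enough, the numbers $p_j$, $\tilde y_k$ and $p\cdot\tilde x_v$ are within a factor $e^\Delta$ of $p_j^*$, $y_k^*$ and $\pi_v^*$, respectively, and

$$\sum_ja_{vj}^*\log(\tilde x_{vj}/x_{vj}^*)\ge-\Delta. \tag{18}$$

Each $r_k(p)$ is then also within a factor $e^\Delta$ of $r_k(p^*)$.

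*Verification.* On $O(k)$, the price $p_j$ is proportional to $b_j/z_j$, so (4) gives (E2).

The unsold goods have value

$$p\cdot\tilde x_0\le e^\Delta\frac\varepsilon2\sum_gr_g(p^*)\le\varepsilon\sum_iW_i(p),$$

where $W_i$ refers to the original holdings. This proves (A1).

For a firm, (17) gives feasibility. Condition (E3) at $p^*$ gives $p\cdot\tilde x_k\le e^{3\Delta}r_k(p)\tilde y_k$ and $r_k(p)F_k(x')\le e^{2\Delta}p\cdot x'$. This proves (A2).

For an original consumer, $\pi_i^*=(1-\varepsilon/2)W_i(p^*)$. Therefore $p\cdot\tilde x_i\le e^{2\Delta}(1-\varepsilon/2)W_i(p)\le W_i(p)$. If $p\cdot x'\le(1-\varepsilon)W_i(p)$, then

$$p^*\cdot x'\le e^{2\Delta}\frac{1-\varepsilon}{1-\varepsilon/2}\,\pi_i^*\le(1-\Delta)\pi_i^*.$$

Let $\lambda=x_i^*\cdot\nabla U_i(x_i^*)$, so that $\nabla U_i(x_i^*)=\lambda p^*/\pi_i^*$ on $N(i)$. Concavity in $x$ gives the first inequality below, and convexity in $\log x$ together with (18) gives the second:

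$$U_i(x')\le U_i(x_i^*)-\lambda\Delta\le U_i(\tilde x_i).$$

This proves (A3). ∎

**Example 3**

Consider $N$ countries and $S$ sectors. In each country and sector, a Cobb–Douglas firm uses local labor, with cost share at least $\alpha>0$, and local composite goods. A CES firm with elasticity in $[1,\sigma]$ assembles each composite from the outputs of that sector in all countries. Each country's consumer owns its labor and has Cobb–Douglas preferences over its composites. These are the equilibrium equations of Caliendo and Parro [2015], without tariffs or trade deficits.

Condition (D) holds with $h=2/\alpha$ for the assemblers and $h=2/\alpha-1$ for the other firms. Theorem 2 finds an $\varepsilon$-equilibrium in $(\sigma/\alpha)(N^2S+NS^2)\log^{O(1)}L$ operations. For fixed $\sigma$ and $\alpha$, this is nearly linear in the size of the trade and input-output tables.

## 5. Conclusion

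For economies with elasticities of substitution between 1 and $\sigma$, the asymmetry caused by income effects need not slow the computation of equilibria. It comes from the circulation of money, which one linear system handles exactly and without increasing relative entropy. Under the hypotheses of Theorem 1, the resulting algorithm contracts globally at a rate that depends only on $\sigma$. Under those of Theorem 2, it runs in nearly linear time when $\sigma$ is bounded and production is acyclic or has bounded mean length.

Our results leave three matters open. The bounds grow linearly with $\sigma$, so they do not cover linear utilities or perfect substitution between firms. Example 2 shows that our distance can increase when elasticities are below 1. CES exchange remains polynomially solvable for elasticities in $[1/2,1)$ and is PPAD-hard below $1/2$ (Chen, Paparas and Yannakakis [2017]), and we do not know whether the intermediate range admits a nearly linear algorithm. Finally, we have counted arithmetic operations and have not analyzed bit complexity.

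## REFERENCES

Ahmadinejad, A., A. Jambulapati, A. Saberi and A. Sidford [2019]. "Perron-Frobenius Theory in Nearly Linear Time: Positive Eigenvectors, M-matrices, Graph Kernels, and Other Applications," Proceedings of SODA. arXiv:1810.02348.

Ahn, B. and W. Hogan [1982]. "On Convergence of the PIES Algorithm for Computing Equilibria," Operations Research 30, 281-300.

Bei, X., J. Garg and M. Hoefer [2019]. "Ascending-Price Algorithms for Unknown Markets," ACM Transactions on Algorithms 15.

Brânzei, S., N. Devanur and Y. Rabani [2021]. "Proportional Dynamics in Exchange Economies," Proceedings of EC.

Caliendo, L. and F. Parro [2015]. "Estimates of the Trade and Welfare Effects of NAFTA," Review of Economic Studies 82, 1-44.

Chen, X., D. Paparas and M. Yannakakis [2017]. "The Complexity of Non-Monotone Markets," Journal of the ACM 64.

Cheung, Y.K., R. Cole and Y. Tao [2025]. "Proportional Response Dynamics in Gross Substitutes Markets," Proceedings of EC.

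Codenotti, B., B. McCune, S. Penumatcha and K. Varadarajan [2005]. "Market Equilibrium for CES Exchange Economies: Existence, Multiplicity, and Computation," Proceedings of FSTTCS.

Codenotti, B., S. Pemmaraju and K. Varadarajan [2005]. "On the Polynomial Time Computation of Equilibria for Certain Exchange Economies," Proceedings of SODA.

Cohen, M.B., J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao and A. Sidford [2018]. "Solving Directed Laplacian Systems in Nearly-Linear Time through Sparse LU Factorizations," Proceedings of FOCS. arXiv:1811.10722.

Dafermos, S. [1983]. "An Iterative Scheme for Variational Inequalities," Mathematical Programming 26, 40-47.

Eaves, B.C. [1985]. "Finite Solution of Pure Trade Markets with Cobb-Douglas Utilities," Mathematical Programming Study 23, 226-239.

Garg, J., E. Husić and L.A. Végh [2019]. "Auction Algorithms for Market Equilibrium with Weak Gross Substitute Demands," arXiv:1908.07948.

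Goktas, D., K. Chura, A.E. Guneri and A. Greenwald [2025]. "Tractable General Equilibrium," arXiv:2502.11449.

Hammond, J.H. and T.L. Magnanti [1987]. "A Contracting Ellipsoid Method for Variational Inequality Problems," Working Paper OR 160-87, Operations Research Center, MIT.

Jain, K. and K. Varadarajan [2006]. "Equilibria for Economies with Production: Constant-Returns Technologies and Production Planning Constraints," Proceedings of SODA.

Mas-Colell, A. [1991]. "On the Uniqueness of Equilibrium Once Again," in W. Barnett et al. (eds.), Equilibrium Theory and Applications, Cambridge University Press.

Wu, F. and L. Zhang [2007]. "Proportional Response Dynamics Leads to Market Equilibrium," Proceedings of STOC, 354-363.

Zhang, L. [2011]. "Proportional Response Dynamics in the Fisher Market," Theoretical Computer Science 412, 2691-2698.
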